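# Heavy-Traffic Delay and the Value of Triage in Expert Systems with Uncertain Task Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a task-expert system with uncertain task types, each failed attempt changes what is known about the task. The capacity of such a system is known. We study its least possible mean sojourn time as the arrival rate approaches capacity. We use the Markovian model of Shah, Gulikers, Massoulié and Vojnović, with known skills and arbitrary feedback. We assume that capacity is differentiable in the service rates, which holds for almost every vector of rates.

We give a formula, involving only a single task, that determines the optimal heavy-traffic delay within a factor of 5, whatever the numbers of experts and types. We construct policies whose delay is asymptotically at most the formula. We also give a necessary and sufficient condition for the constant suggested by classical heavy-traffic theory to be exact. The condition holds whenever one type is the hardest for every expert. When it fails, asymptotically optimal policies must *triage*: they must make matches that no throughput-maximizing flow uses. With $m$ experts, triage improves on the classical constant by a factor of at most $m$. In some systems with binary feedback the factor is at least $(m-4)/20$.

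## 1 Introduction

Question-and-answer forums, support desks and labour platforms pass a task from one expert to another until somebody resolves it. The platform rarely knows the right expert in advance and has to learn from failed attempts. Every match therefore consumes expert time and also produces information.

Shah, Gulikers, Massoulié and Vojnović [16] model this as a queueing system in which each task carries a posterior distribution over its type. They find the capacity and give backpressure policies that are stable below it. Their underlying objective is the mean sojourn time. They regard its minimization as hard, use throughput as a substitute, and leave delay for future work. Two questions remain:

- How small can the mean sojourn time be made when the system is close to capacity?
- Are the matches that maximize throughput also the right matches for delay?

Heavy-traffic theory for known task types suggests an answer [1, 4, 9]. Put a shadow price on each expert, and measure the work in a task by the least expected price of resolving it. Avoid matches that waste work. Keep the unavoidable backlog in the tasks that contain the most work, so that as few tasks as possible wait.

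With uncertain types the last two rules can conflict. Which tasks are known to be hard depends on earlier matches, and a wasteful match may expose tasks much harder than any that efficient matching reveals. This changes the leading term of the delay.

Our contributions, all under the differentiability assumption, are as follows:

- We reduce the optimal heavy-traffic delay, up to a factor of 5, to an optimization over the treatment of one task (Theorem 1). The lower bound holds against all policies, including those that preempt, replicate tasks and react to congestion. The set of posteriors may be infinite, and the capacity region need not be a polytope.
- We characterize when the classical constant is exact. In all other cases, policies that avoid wasteful matches are asymptotically suboptimal (Theorem 2).
- We obtain the exact limit for systems with a hardest type (Theorem 3), including a closed form for the case study of [16].
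- We show that the largest possible gain over the classical constant is of the order of the number of experts (Theorem 3 and Proposition 2).

Section 2 sets up the model and Section 3 states the main results. Section 4 treats two families of examples. Section 5 discusses earlier work and Section 6 concludes. All proofs are in Section 7.

## 2 Problem Setting

There is a finite set $C$ of task types and a set $S$ of $m$ experts. Expert $s$ completes attempts at rate $\mu_s>0$. An attempt by $s$ at a task of type $c$ succeeds with probability $p_{s,c}$. A failure may come with feedback from a countable set, whose law depends on $s$ and $c$. Given the type, attempts are independent. All these parameters are known.

The *mixed type* of a task is the posterior distribution of its type. A *fresh* task has a random mixed type with countably supported law $\pi$, so all mixed types that can occur lie in a countable set $\mathcal Z$. We assume that each type has positive probability and can be resolved by some expert.

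Let $P_s(z,z')$ be the probability that an attempt by $s$ at mixed type $z$ fails and leads to $z'$. Functions on $\mathcal Z$ are taken to vanish at resolved tasks. We write $\langle f,v\rangle=\sum_z f(z)v(z)$ and $|f|=\sum_z f(z)$.

### 2.1 Single Task Scenario

A *plan* $\phi$ chooses experts $s_1,s_2,\dots$ for one task until it is resolved. It may use past outcomes and private randomness, and its expected number of attempts must be finite. Let $Z_k$ be the mixed type after $k$ attempts. The *uniform plan* picks a uniformly random expert each time. Each of its attempts succeeds with probability bounded away from zero.

The *load* $x(\phi)\in\mathbb R_+^S$ lists the expected numbers of attempts by each expert on a fresh task. The capacity is
$$\Lambda(\mu)=\sup\{\lambda:\ \lambda x(\phi)\le\mu\text{ for some plan }\phi\}.$$
This is the threshold given by the flow equations of [16], written in terms of plans. The function $\Lambda$ is nondecreasing and homogeneous, and mixing plans shows that it is concave. Thus, for any skills, feedback and priors, the following holds for Lebesgue-almost every $\mu$.

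**Assumption (D).** $\Lambda$ is differentiable at $\mu$.

We assume (D) throughout and choose the time unit so that $\Lambda(\mu)=1$. The *price* of an attempt by $s$ is $w_s=\partial\Lambda/\partial\mu_s\ge0$. Some prices may be zero. We have $w\cdot\mu=1$, and $\Lambda(\mu')\le w\cdot\mu'$ for all $\mu'\ge0$.

Let $K_\tau=\sum_{k\le\tau}w_{s_k}$. Let $V(z)$ be the infimum of the expected price of resolving a task of mixed type $z$. The uniform plan shows that $V$ is bounded. The *waste* of a match is
$$\Delta(s,z)=w_s+P_sV(z)-V(z)\ge0.$$
A match is *efficient* if its waste is zero. Lemma 1 shows that $\langle\pi,V\rangle=1$, and that flows which attain capacity use only efficient matches. For a fresh task and any stopping time $\tau$, summing over attempts gives
$$EK_\tau+EV(Z_\tau)=1+E\sum_{k\le\tau}\Delta(s_k,Z_{k-1}).\tag{1}$$

A plan is *balanced* if $x(\phi)\le\mu$. Let $\mathcal Z_0$ be the set of mixed types reachable from the support of $\pi$ by efficient matches. Define
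$$\sigma^2=2\min_{\phi\text{ balanced}}E\sum_k w_{s_k}V(Z_{k-1}),\qquad r=\sup_{z\in\mathcal Z_0}V(z),$$
$$R=\sup_{\phi,\tau}\frac{1-EK_\tau}{\Pr(\text{unresolved after }\tau\text{ attempts})}.$$
The last supremum is over plans and stopping times with a positive denominator.

The number $\sigma^2$ will turn out to be the least variance rate of the total work near capacity. The number $r$ measures how much work a task can contain under efficient matching. The number $R$ measures how much work can be postponed per waiting task, after subtracting the waste incurred in finding such tasks.

### 2.2 Online Task Arrivals

Fresh tasks arrive to an initially empty system as a Poisson process of rate $\lambda=1-\epsilon$. Attempts have exponential durations. Equivalently, expert $s$ has a Poisson clock of rate $\mu_s$ and completes an attempt on its assigned task at each ring.

A policy may use the whole observed history, randomize, idle, preempt, and assign a task to several experts at once. Let $N_z(t)$ be the number of tasks of mixed type $z$ present at time $t$, and put
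$$\bar N=\limsup_{t\to\infty}\frac1t\int_0^tE|N(u)|\,du,\qquad N^*(\epsilon)=\inf_{\text{policies}}\bar N.$$
Following Little's law, we measure the optimal mean sojourn time by $N^*(\epsilon)/\lambda$.

## 3 Optimal Sojourn Time

**Definition 1 (Tiered plan).** A *tiered plan* is a plan with stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_n$, where $\tau_n$ is the resolving attempt. Tier $k$ consists of attempts $\tau_{k-1}+1,\dots,\tau_k$. Let $q_k$ be the probability that a fresh task is resolved in tier $k$. For an *intensity* $\alpha>0$, put
$$d_k=1+\alpha(1-EK_{\tau_k}),\qquad g=\frac1{d_0}+\sum_{k=1}^n\frac{\alpha q_k}{d_{k-1}d_k}.$$
Define
$$G=\frac{\sigma^2}{2}\inf g,$$
where the infimum is over all tiered plans and intensities with $d_n>0$.

To interpret this, give a fraction $\alpha\epsilon$ of the arrivals the tiered plan. Serve all other tasks first, with a balanced plan, and then serve the tiers in order of priority. To first order, $\epsilon d_k$ is the capacity left after tier $k$. The sum in $g$ has the form of Cobham's formula for a priority queue [7].

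**Theorem 1.** *Under (D),*
$$\frac G5\le\liminf_{\epsilon\to0}\epsilon N^*(\epsilon)\le\limsup_{\epsilon\to0}\epsilon N^*(\epsilon)\le G.$$

For the upper bound we make the experts behave as one server with these priorities. Congestion affects when tiers are served and how load is balanced. It does not affect the rate at which tasks enter the tiered plan, or the experts they see.

For the lower bound we follow a typical task under an arbitrary policy, which defines a plan. Random fluctuations force a minimum amount of work to be held by the tasks below each age. We use this to cut the plan into tiers with a small value of $g$.

The next theorem decides when wasteful matches help.

**Theorem 2.** *Assume (D).*

1. *We have $r\le R$, $\ \liminf\epsilon N^*(\epsilon)\ge\sigma^2/(2R)$, and $G\le\sigma^2/(2r)$.*
2. *If $R>r$, then $G<\sigma^2/(2r)$. Consequently,*
$$\lim_{\epsilon\to0}\epsilon N^*(\epsilon)=\frac{\sigma^2}{2r}\quad\text{if and only if}\quad R=r.$$
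3. *Every family of policies that makes only efficient matches has $\liminf\epsilon\bar N\ge\sigma^2/(2r)$.*

We call $\sigma^2/(2r)$ the classical constant. It can be compared directly with the skill matrix. Let
$$v_c=\min_{s:\,p_{s,c}>0}\frac{w_s}{p_{s,c}},\qquad v^*=\max_c v_c.$$
Thus $v_c$ is the price of resolving a task known to be of type $c$.

**Theorem 3.** *Under (D), $v^*\le r\le R\le mv^*$. In particular, the classical constant is at most $m\liminf\epsilon N^*(\epsilon)$. If some type $c^*$ satisfies $p_{s,c^*}\le p_{s,c}$ for all $s$ and $c$, then*
$$\lim_{\epsilon\to0}\epsilon N^*(\epsilon)=\frac{\sigma^2}{2v_{c^*}}.$$

## 4 Asymmetric($a$) and Triage($n$) Systems: Two Case Studies

Both families have binary feedback. In their original time units, $\epsilon$ means $1-\lambda/\Lambda(\mu)$.

### 4.1 A system with a hardest type

The Asymmetric($a$) system of [16], with $0<a<1$, has two experts of unit rate and two types. Every arrival has the uniform prior. Both experts resolve the first type with certainty. The first expert resolves the second type with probability $a$, and the second expert never does.

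**Proposition 1.** *For $a\ne1/2$ the Asymmetric($a$) system satisfies (D), and*
$$\lim_{\epsilon\to0}\epsilon N^*(\epsilon)=\begin{cases}1,&a<1/2,\\[2pt] \dfrac{7+5a^2}{6(1+a)},&a>1/2.\end{cases}$$

### 4.2 A system that needs triage

**Definition 2 (Triage($n$) system).** There are one generalist and $n\ge4$ specialists, one easy type and $n$ hard types. The generalist resolves the easy type with certainty and no hard type. Specialist $i$ resolves hard type $i$ with certainty, the easy type with probability $1/2$, and no other type.

Half of the arrivals are known to be easy. Each of the others is hard with probability $2^{-n}/n$, with all hard types equally likely.

**Proposition 2.** *On a nonempty open set of service rates, the Triage($n$) system satisfies (D) and*
$$\limsup_{\epsilon\to0}\epsilon N^*(\epsilon)\le\frac{20}{n-3}\cdot\frac{\sigma^2}{2r}.$$
*Hence, with $m=n+1$, every family of policies that makes only efficient matches is asymptotically suboptimal by a factor of at least $(m-4)/20$.*

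At these rates, efficient matching sends an uncertain task around the specialists. The task is then resolved before there is much evidence that it is hard.

Sending it to the generalist wastes a little capacity. A failure there, however, identifies a task that still needs about $n/2$ attempts, and a few such tasks can hold a large backlog.

## 5 Related Work

The model and its stability region are from [16]. Massoulié and Xu [14] study capacity in a related labelling model. Bimpikis and Markakis [5] study learning in a hierarchy of junior and senior servers.

For known task types, resource pooling and asymptotically optimal policies were developed by Harrison [8], Harrison and López [9], Bell and Williams [4], and Ata and Kumar [1]. Budhiraja and Ghosh [6] prove convergence of discounted values to those of Brownian control problems. These works have finitely many classes and a unique optimal fluid allocation. Atar, Castiel and Reiman remove uniqueness, proving a lower bound for parallel servers with one-dimensional workload [2] and matching it for two classes and two servers [3]. As in their work, the choice of allocation affects our variance. Our use of review periods and safety stocks follows [8].

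Klimov [12] solved the single-server scheduling problem for jobs that evolve as Markov chains. Scully, Grosof and Harchol-Balter [15] prove heavy-traffic optimality of the Gittins policy on identical servers. Inequality (8) below is a single-task form of their identity relating work to the number of jobs. Xie, Scully, Righter and Grosof [19] obtain heavy-traffic optimal response time in a generalized switch. In our model the controller also chooses how each job evolves. The giving-up penalty used in our proofs is Whittle's device [18], and the equality $R=r$ is related to his condition for index policies to remain optimal under such control.

Spending service time on diagnosis is known to be useful in single-server models [13, 17]. Our results quantify this effect, in heavy traffic, for arbitrary skills and feedback.

## 6 Conclusion

For almost all service rates, the optimal heavy-traffic delay of an expert system is determined within an absolute constant by a single-task problem. Comparing the two single-task quantities $r$ and $R$ decides whether the classical constant is exact.

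Several questions remain open. When $R>r$, we do not determine the exact constant or prove that the limit exists, and we do not claim that the factor 5 is sharp. Rates at which capacity is not differentiable are not covered. Finally, our policies are asymptotic constructions that use known parameters, and simpler rules with the same guarantee would be valuable.

## 7 Proofs

### 7.1 Preliminaries

A task with a random mixed type can be finished with arbitrarily small expected waste. To do so, use near-optimal plans on a large finite set of mixed types and the uniform plan elsewhere.

A *flow* is a family of measures $f_s$ on $\mathcal Z$ such that
$$|f_s|\le\mu_s,\qquad\sum_sf_s\ge\pi+\sum_sf_sP_s.$$
The *occupation measure* of a plan gives the expected number of attempts by $s$ at $z$. For a balanced plan it is a flow.

A *valuation* is a bounded function $v\ge0$ with $\langle\pi,v\rangle=1$ and $\Delta_v(s,z):=w_s+P_sv(z)-v(z)\ge0$ for all $s,z$.

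**Lemma 1.** *Balanced plans exist and $\langle\pi,V\rangle=1$. Every flow dominates the occupation measure of a balanced plan, uses only efficient matches, and has $|f_s|=\mu_s$ whenever $w_s>0$. The minimum defining $\sigma^2$ is attained by a Markov plan $\phi^*$, and $\sigma^2\ge1$. Every valuation equals $V$ on $\mathcal Z_0$.*

*Proof.* Given a flow $f$, put $\bar f=\sum_sf_s$. Choose expert $s$ at $z$ with probability $f_s(z)/\bar f(z)$, and let $P$ be the resulting kernel. Iterating $\bar f\ge\pi+\bar fP$ gives $\bar f\ge\sum_k\pi P^k$. So this Markov plan has occupation measure at most $f$.

By Fatou's lemma, the set of flows is compact under pointwise convergence. For the same reason, a pointwise limit of occupation measures with loads at most $(1+1/n)\mu$ is a flow. Hence balanced plans exist.

Every plan has $1\le\Lambda(x(\phi))\le w\cdot x(\phi)$, and a balanced plan has $w\cdot x(\phi)\le1$. Thus $\langle\pi,V\rangle=1$. The remaining claims about flows follow from
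$$1\ge\sum_sw_s|f_s|=\sum_s\langle f_s,V-P_sV+\Delta(s,\cdot)\rangle\ge1+\sum_s\langle f_s,\Delta(s,\cdot)\rangle.$$

The lower semicontinuous function $2\sum_sw_s\langle f_s,V\rangle$ attains its minimum over flows. The associated Markov plan is $\phi^*$. Along it, $V$ is the conditional mean of the remaining price. With $K$ the total price,
$$\sigma^2=2E\sum_kw_{s_k}\sum_{j\ge k}w_{s_j}\ge EK^2\ge1.$$

Finally, summing $\Delta_v\ge0$ along plans gives $v\le V$. The function $e=V-v\ge0$ vanishes on the support of $\pi$ and satisfies $P_se\le e+\Delta(s,\cdot)$. By induction it vanishes on $\mathcal Z_0$. ∎

Let $N'$ count only the tasks that arrive after a given time, taken as the origin. Since $w\cdot\mu=1$, every valuation satisfies
$$\langle N'(t),v\rangle=M(t)-\epsilon t+U(t),\tag{2}$$
where $M$ is a martingale and $U$ is nondecreasing. Expert $s$ adds to $U$ at rate $\mu_s\Delta_v(s,z)$ while serving one of these tasks at mixed type $z$, and at rate $\mu_sw_s$ otherwise.

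The mean square jump of $M$ at an attempt by $s$ at $z$ is
$$P_s(v^2)(z)-v(z)^2+2v(z)\big(w_s-\Delta_v(s,z)\big).\tag{3}$$
In the predictable quadratic variation of $M$, the first two terms of (3) combine with the arrival jumps to give the compensator of $\langle N',v^2\rangle$.

### 7.2 Proof of the lower bound in Theorem 1

Take a sequence $\epsilon\to0$ and policies with $\epsilon\bar N$ bounded. Let $t_0$ be an independent uniform time in $[0,H]$, where $H=H(\epsilon)$ is as large as needed. In particular, we may assume
$$E|N(t_0+u)|\le\bar N+1\qquad(0\le u\le\epsilon^{-3}).\tag{4}$$

Let $B$ be a standard Brownian motion and put $\chi(t)=E\max_{u\le t}(\sigma B_u-u)$. Then $\chi(t)\to\sigma^2/2$ as $t\to\infty$. Evaluating at the maximizer of $B$, whose mean is $t/2$, gives
$$\chi(t)\ge\kappa\sigma\sqrt t-t/2,\qquad\text{where }\kappa=E|B_1|\text{ and }\kappa^2=0.636\ldots\tag{5}$$

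**Lemma 2.** *Let $N'$ count the tasks that arrive after $t_0$. For every valuation $v$ and every $t>0$,*
$$\liminf_{\epsilon\to0}\epsilon\,E\langle N'(t/\epsilon^2),v\rangle\ge\chi(t).$$

*Proof.* Fix $0\le u_1<u_2\le t$ and consider the interval $[u_1/\epsilon^2,u_2/\epsilon^2]$. Let $f^\epsilon_s(z)$ be $\mu_s$ times the fraction of this interval during which $s$ serves a task of $N'$ with mixed type $z$.

By (4), the population at both ends is $O(1/\epsilon)$ in mean. The martingale part of each $N'_z$ is also $O(1/\epsilon)$. Hence, for each $z$,
$$\sum_sf_s^\epsilon(z)-\pi_z-\sum_s(f^\epsilon_sP_s)(z)\to0\quad\text{in probability}.$$
Along any subsequence on which these convergences are almost sure, every pointwise limit point of $f^\epsilon$ is a flow. Such a flow dominates the occupation measure of a balanced plan, on whose support $v=V$. Fatou's lemma therefore gives
$$2\sum_sw_s\langle f_s^\epsilon,v\rangle\ge\sigma^2-o(1)\quad\text{in probability}.$$

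Over this interval, the increments of $U$ and of the compensator of $\langle N',v^2\rangle$ are $O(1/\epsilon)$ in $L^1$. By (3), the predictable quadratic variation of $\epsilon M(\cdot/\epsilon^2)$ increases on $[u_1,u_2]$ by at least $\sigma^2(u_2-u_1)-o(1)$, in probability.

These scaled martingales have jumps $O(\epsilon)$ and uniformly Lipschitz predictable quadratic variations. They are therefore tight [10, Chapter VI]. Every limit $\tilde M$ is a continuous martingale whose quadratic variation grows at a bounded rate of at least $\sigma^2$. By (2) and $v\ge0$, the lower limit in the lemma is at least
$$E\max_{u\le t}\{\tilde M_t-\tilde M_u-(t-u)\}$$
for some such $\tilde M$.

Stop an increment of $\tilde M$ over $[u_1,u_2]$ when its quadratic variation reaches $\sigma^2(u_2-u_1)$. The stopped value is Gaussian and independent of the past, and the remainder has conditional mean zero. Thus each increment conditionally dominates the corresponding increment of $\sigma B$ in convex order.

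The maximum over a finite grid is a convex function of the increments. Replace them by Gaussian increments one at a time, starting from the last. Refining the grid and reversing time gives $\chi(t)$. ∎

**Step 1: a plan from a typical task.** Put $t_*=3\sigma^2$ and $\alpha_0=\lambda/\epsilon$. Insert an extra arrival at $t_0$ and let the policy treat it until its age is $t_*/\epsilon^2$. Then finish it with expected waste at most $\epsilon^2$. This defines a plan, whose private randomness is a simulation of the rest of the system. Let $\omega$ be its total expected waste.

For $u\le t_*$, the number of attempts made by age $u/\epsilon^2$ is a stopping time for this plan. At that stopping time, let $k_u$ be the expected price paid, $\bar q_u$ the probability of being unresolved, and $V_u$ the expected value of $V$.

The Mecke formula for Poisson processes expresses expected sums over arrivals in terms of the inserted task. Boundary effects vanish as $H\to\infty$. Thus (4) and Lemma 2 give
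$$\alpha_0\int_0^{t_*}\bar q_u\,du\le\epsilon\bar N+o(1),\qquad\alpha_0\int_0^tV_u\,du\ge\chi(t)-o(1).\tag{6}$$
By monotonicity, the second estimate is uniform in $t\le t_*$.

By (2), the expected waste of the whole system up to time $t$ is at most $\epsilon t+E\langle N(t),V\rangle$. The last term is $o(t)$, because $E|N(t)|$ is Lipschitz and has bounded time averages. For large $H$ this gives $\alpha_0\omega\le1+o(1)$.

Set $D_u=1+\alpha_0(1-k_u)$. By (1), $k_u+V_u\le1+\omega$, so $D_u\ge\alpha_0V_u-o(1)$. Hence
$$\int_0^tD_u\,du\ge\chi(t)-o(1)\qquad(t\le t_*).\tag{7}$$

**Step 2: giving up at a penalty.** Keep this plan fixed. For $y>0$, let
$$\Phi(y)=\min_\tau E\big[K_\tau+y\,\mathbf 1\{\text{unresolved after }\tau\}\big].$$
An earliest optimal stopping time $\tau(y)$ exists, since the payoff is dominated by an integrable variable and is constant after resolution. It stops an unresolved task when the optimal remaining cost equals $y$. That cost minus $y$ is nonincreasing in $y$, so $\tau(y)$ is nondecreasing in $y$. The same holds for $k(y)=EK_{\tau(y)}$.

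The function $\Phi$ is bounded and concave. Almost everywhere, its derivative is the probability of being unresolved at $\tau(y)$. Thus $(\Phi(y)/y)'=-k(y)/y^2$, and for every $y_0>0$,
$$\int_{y_0}^\infty\frac{k(y)-k_u}{y^2}\,dy=\frac{\Phi(y_0)-k_u}{y_0}\le\bar q_u.$$
Since $k(y)$ is monotone, maximizing over $y_0$ gives
$$\bar q_u\ge\int_0^\infty\frac{(k(y)-k_u)^+}{y^2}\,dy.\tag{8}$$

Put $\delta(y)=\frac32+\alpha_0(1-k(y))$. As $k(y)\le1+\omega$, we have $\delta(y)\ge1/3$ for small $\epsilon$. By (5) and (7), for every $t\le t_*$,
$$\alpha_0\int_0^{t_*}(k(y)-k_u)^+du\ \ge\ \kappa\sigma\sqrt t-\delta(y)t-o(1).$$
Choose $\sqrt t=\kappa\sigma/(2\delta(y))$, which satisfies $t\le t_*$. The right side becomes $\kappa^2\sigma^2/(4\delta(y))-o(1)$.

Now take the intensity $\alpha=2\alpha_0/3$, and put $d(y)=1+\alpha(1-k(y))=2\delta(y)/3$. Combining the last bound with (6) and (8) gives
$$\epsilon\bar N+o(1)\ge\frac{\kappa^2}3\cdot\frac{\sigma^2}2\int_{1/2}^\infty\frac{dy}{y^2d(y)}.\tag{9}$$

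**Step 3: forming tiers.** Fix $\eta>0$ and let $y_k=(1+\eta)^{k-1}/2$. Take $\tau_k=\tau(y_k)$ for $1\le k<n$, and let $\tau_n$ be the resolving attempt. For small $\epsilon$ we have $d_n=1-\alpha\omega\ge1/4$.

Since $k(y_1)\le y_1=1/2$, we have $d_1\ge\alpha/2\to\infty$. So the term $1/d_0$ and the first summand of $g$ are $o(1)$.

For $k\ge2$, optimality of $\tau_{k-1}$ gives $y_{k-1}q_k\le EK_{\tau_k}-EK_{\tau_{k-1}}$. Therefore
$$\sum_{k=2}^n\frac{\alpha q_k}{d_{k-1}d_k}\le\sum_{k=2}^n\frac1{y_{k-1}}\Big(\frac1{d_k}-\frac1{d_{k-1}}\Big)\le(1+\eta)\int_{1/2}^\infty\frac{dy}{y^2d(y)}+\frac4{y_{n-1}}.$$
The last step is summation by parts, using $d(y)\le d_k$ on $[y_k,y_{k+1}]$.

Let $n\to\infty$ and $\eta\to0$. Then (9) gives $\epsilon\bar N\ge(\kappa^2/3)G-o(1)$, and $\kappa^2/3>1/5$. ∎

### 7.3 Proof of the upper bound in Theorem 1

We use Kelly's theorem [11, Section 3.1] in the following form. Suppose tasks enter a network of first-come-first-served exponential servers as a Poisson process, with i.i.d. finite routes from a countable set. Suppose server $s$ is visited at rate $\rho_s\mu_s$, with $\rho_s<1$. Then there is a stationary regime in which the queue length at $s$ has law $(1-\rho_s)\rho_s^i$. The routes and stages of the tasks in that queue are distributed in proportion to their visit rates. Our routes also record the successive mixed types.

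A policy may simulate *virtual* tasks, idling an expert while it serves one. In particular, it can start such a network in stationarity.

Fix a tiered plan and an intensity $\alpha$ with $d_n>0$. Let $\theta_k=(d_{k-1}-d_k)/\alpha$ be the mean price of tier $k$. For a large integer $T$, put
$$h=1/T,\qquad J=T^2,\qquad b=h^{1/4},\qquad\delta=h^3.$$
An *amount* $y$ means $y/\epsilon$ tasks. We suppress integer rounding, which causes errors $O(\epsilon)$. We write $o_\epsilon(1)$ for a quantity tending to zero in $L^2$ as $\epsilon\to0$ with $T$ fixed. Bounds such as $O(b)$, $O(\sqrt h)$ and $O(\log^2T)$ have constants independent of $T$, and hold once $\epsilon$ is small enough.

**Step 1: the policy.** A cycle has $J$ steps, each made of a long phase and a short phase. Tasks are held in four kinds of places.

- The *core* is a Kelly network that runs $\phi^*$. It starts in stationarity and is frozen during short phases.
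- The *buffer* holds fresh tasks whose mixed types have not been examined.
- For each $s$ with $w_s>0$, a *stock* holds tasks that have followed $\phi^*$ until just before their first attempt by $s$. They are kept in the order in which they left the buffer. Let $\zeta_s$ be the probability that $\phi^*$ uses $s$. It is positive by Lemma 1.
- The *line* holds, in order, the tasks that follow the tiered plan. A resolved task leaves an empty position.

A request to an empty buffer or stock is met by a virtual task with the appropriate law.

*Long phase.* This lasts $h/\epsilon^2$. Arrivals are thinned to feed the core at rate $\rho=1-\epsilon/\sqrt h$. The others join the buffer, in amount $\sqrt h-h+o_\epsilon(1)$.

Whenever an expert with positive price has an empty core queue, it makes one attempt at each successive task in its stock, up to an amount $b$ per phase. Let $F_{s,j}$ be the amount of such attempts in step $j$. Define
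$$X_j=\sum_{i\le j}\Big(\sqrt h-h-\sum_sw_sF_{s,i}\Big),$$
$$W(j,d)=\max_{0\le i\le j}\{X_j-X_i-(d-1)h(j-i)\}.$$
The largest maximizer $i(j,d)$ is nondecreasing in both $j$ and $d$.

Put $e_0(j)=\alpha hj$. If $\theta_k>0$, let $e_k(j)$ be the average of $\alpha h\,i(j,d)$ over $d\in[d_k,d_{k-1}]$. Otherwise let $e_k(j)=e_{k-1}(j)$. Then $e_k(j)$ is nonnegative, nondecreasing in $j$ and nonincreasing in $k$. Integrating $-\partial_dW=h(j-i(j,d))$ gives
$$\theta_k\big(\alpha hj-e_k(j)\big)=W(j,d_k)-W(j,d_{k-1}).\tag{10}$$

*Short phase.* In step $j$ the following batch of work is done.

1. An amount $\alpha h$ moves from the buffer to the line. Each tier $k$ is completed up to position $e_k(j)$.
2. For each stock, an amount $F_{s,j}/\zeta_s$ leaves the buffer. These tasks follow $\phi^*$ until they are resolved or join that stock.
3. The stock tasks attempted in the long phase are finished using $\phi^*$.

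The amounts depend only on the core. Conditionally on the core, the batch consists of finitely many groups of independent routes, identically distributed within each group. Its mean load $x$, measured as an amount, is bounded for fixed $T$ and has price
$$w\cdot x=\sum_k\theta_k\big(e_k(j)-e_k(j-1)\big)+\sum_{s:\,w_s>0}F_{s,j}\Big(\frac1{\zeta_s}-w_s\Big).\tag{11}$$

By (D), $\Lambda(t\mu-x)=t-w\cdot x+o(1)$ as $t\to\infty$, uniformly over bounded $x$. We can therefore fix a large $t$ and choose plans $\phi_x$ with
$$(t-w\cdot x-\delta)\,x(\phi_x)+x\le t\mu.$$
Finitely many plans suffice, by rounding $x$ up to a fine grid.

The short phase lasts $(t+\delta)/\epsilon$ and uses a separate stationary Kelly network. Thinned arrivals enter it at rate $(t-w\cdot x-\delta)/(t+\delta)$ and follow $\phi_x$. A batch group of amount $y$ enters at Poisson rate $y/(t+\delta)$, continued by virtual tasks if it runs out. All utilizations are at most $t/(t+\delta)<1$.

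At the end of the phase, the tasks still in this network and the batch tasks not yet entered have total amount $o_\epsilon(1)$. They are set aside until the end of the cycle. Virtual continuations replace them in the line and stocks.

The arrivals not admitted to the network join the buffer. Their amount is $w\cdot x+2\delta+o_\epsilon(1)$. Thus the batch has been exchanged for fresh tasks of nearly the same price.

**Step 2: the population.** By (10) and (11), the net input to the buffer through step $j$ is
$$\big[X_j-(d_n-1)hj-W(j,d_n)\big]+W(j,d_0)+2\delta j+o_\epsilon(1).$$
The bracket is a running minimum, so it is nonincreasing in $j$. Withdrawals in one step total $O(b)$. The buffer is the reflection at zero of its net input. Hence, during the next long phase, it holds at most
$$W(j,d_0)+O(b)+o_\epsilon(1).$$

Each stock is replenished by the amount just requested from it, up to $o_\epsilon(1)$. So the stocks, including their attempted tasks, hold $O(b)+o_\epsilon(1)$. The core holds $O(\sqrt h)$ in every $L^p$. The line holds
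$$\sum_kq_k\big(\alpha hj-e_k(j)\big)+o_\epsilon(1).$$

**Lemma 3.** *Fix $d>0$. As $\epsilon\to0$ and then $T\to\infty$,*
$$\frac1J\sum_{j<J}EW(j,d)\to\frac{\sigma^2}{2d}.$$
*Moreover, $EW(J,d)^2=O(\log^2T)$.*

*Proof.* Measure time only while the core runs. Let $Q(t)$ be the sum of $V$ over core tasks. Let $I_s(t)$ count the rings of expert $s$ that find its core queue empty. All core matches are efficient, so
$$\Xi(t)=Q(t)-Q(0)-\sum_sw_sI_s(t)+(1-\rho)t$$
is a martingale. Its jumps are bounded and occur at a bounded rate. By stationarity and (3), its variance per unit time is $\rho\sigma^2+O(1-\rho)$.

Put $M_j=\epsilon\,\Xi(jh/\epsilon^2)$. For some constant $c_0$ and all $|\vartheta|\le1/\epsilon$,
$$E\big[e^{\vartheta(M_j-M_{j-1})}\mid\text{past}\big]\le e^{c_0\vartheta^2h}.\tag{12}$$

Suppose $w_s>0$. The expected number of future attempts by $s$ on a core task is at most $\sup V/w_s$. Let $Q_s$ be the sum of these expectations over the core. Then $Q_s(t)-I_s(t)+(1-\rho)\mu_st$ is also a martingale with bounded jumps and rate.

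It follows that the amount of idle rings of $s$ in one long phase is $O(\sqrt h)$ in every $L^p$. Its excess over $b=h^{1/4}$ is therefore smaller in $L^2$ than any fixed power of $h$. The core content at the $J+1$ review times is likewise $O(\sqrt h)$ in every $L^p$. Consequently
$$\max_{j\le J}|X_j-(M_j-hj)|\to0\quad\text{in }L^2.$$

It thus suffices to prove the lemma for the recursion
$$\hat W_j=(\hat W_{j-1}+\xi_j)^+,\qquad\xi_j=M_j-M_{j-1}-dh,\qquad\hat W_0=0.$$
Taking $\vartheta=d/c_0$ in (12) gives $Ee^{\vartheta\hat W_J}\le J+1$. This proves the second-moment bound.

Let $L_j=(\hat W_{j-1}+\xi_j)^-$. Squaring the recursion and summing gives
$$2dh\sum_{j<J}E\hat W_j=\sum_{j\le J}E\xi_j^2-E\hat W_J^2-E\sum_{j\le J}L_j^2.$$
The first term on the right is $T(\sigma^2+o(1))$. Also $\sum_jL_j=\hat W_J-M_J+dT$ is $O(T)$ in $L^2$, while $\max_jL_j\le\max_j|\xi_j|\to0$ in $L^2$. By Cauchy–Schwarz, the last term is $o(T)$. Divide by $2dT$. ∎

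By Lemma 3 and (10), the average of $\alpha hj-e_k(j)$ tends to $\alpha\sigma^2/(2d_{k-1}d_k)$ when $\theta_k>0$. When $\theta_k=0$, its limit is at most this, by induction on $k$. Short phases occupy a vanishing fraction of the cycle and hold amounts with bounded means. So the mean amount present during the $J$ steps is at most
$$\frac{\sigma^2}2\,g+o(1).\tag{13}$$

**Step 3: repeating the cycle.** After step $J$, finish all remaining tasks one at a time with the uniform plan. Their amount has second moment $O(\log^2T)$. For fixed $T$ this takes time of order $1/\epsilon$, which is negligible. Arrivals during this clean-up are put, unexamined, in a *backlog*. Their amount $Y$ satisfies $EY^2=O(\log^2T)$.

Fix $\eta>0$ and let the true arrival rate be $1-(1+\eta)\epsilon$. During the $J$ steps, release backlog tasks as additional Poisson arrivals of rate $\eta\epsilon$. If the backlog is empty, release virtual tasks and treat them as real. The cycles then see arrival rate $1-\epsilon$ and are i.i.d.

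Let $A$ be the amount in the backlog, and measure time in units of $\epsilon^{-2}$. During long phases, $A^2$ has drift at most $-2\eta A+\eta\epsilon$. The backlog increases only in clean-ups. There $A^2$ grows by at most $2A_0Y+Y^2$, where $A_0$ is the backlog at the start of the cycle and is independent of $Y$. Also, $EA_0$ is at most $EY$ plus the mean backlog over the long phases of the preceding cycle.

Hence the mean backlog $\bar A$ over the long phases of any initial run of cycles satisfies
$$2\eta T\bar A\le2(\bar A+EY)EY+EY^2+\eta\epsilon T.$$
So $\bar A\to0$ as $\epsilon\to0$ and then $T\to\infty$.

The true slack is $(1+\eta)\epsilon$. By (13) and the renewal-reward theorem,
$$\limsup_{\epsilon\to0}\epsilon N^*(\epsilon)\le(1+\eta)\frac{\sigma^2}2\,g.$$
Let $\eta\to0$ and take the infimum over tiered plans and intensities. ∎

### 7.4 Proof of Theorem 2

By (1), $R\le\sup V<\infty$. Define
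$$v(z)=\inf_{\phi,\tau}E_z\big[K_\tau+R\,\mathbf 1\{\text{unresolved after }\tau\}\big].$$
Then $0\le v\le\min(R,V)$ and $v\le w_s+P_sv$. The definition of $R$ gives $\langle\pi,v\rangle\ge1$, so $v$ is a valuation.

Lemma 2 and (4) give $R\liminf\epsilon\bar N\ge\chi(t)$ for every $t$. Letting $t\to\infty$ proves the lower bound in part 1. Under a policy with only efficient matches, every task present has $V\le r$. The same argument with $v=V$ proves part 3.

Now fix $z\in\mathcal Z_0$ with $V(z)>0$. Follow a fixed efficient path towards $z$ and stop if the task reaches $z$ along it. Let $q'>0$ be the probability of this event. In all other cases, finish the task before stopping. The total expected waste $\omega'$, including that of finishing from $z$, can be made arbitrarily small. By (1), the quantity $\ell'=1-EK_\tau$ then tends to $q'V(z)$. This proves $R\ge r$.

Take a second plan with a stopping time $\tau$. Let $q$ be its probability of being unresolved at $\tau$, let $\ell=1-EK_\tau>0$, and let $\omega$ be its total expected waste. Mix the first and second plans in proportions $\alpha':\alpha$, with total intensity $\alpha'+\alpha$, where $\alpha\ge0$ and $\alpha\omega<1$.

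Tier 1 runs either plan until it stops. Tier 2 finishes the first plan, and tier 3 finishes the second. Then
$$d_1=1+\alpha\ell+\alpha'\ell',\qquad d_2=1+\alpha\ell-\alpha'\omega',\qquad d_3=1-\alpha\omega-\alpha'\omega',$$
$$g\le\frac2{d_1}+\frac{\alpha'q'}{d_1d_2}+\frac{\alpha q}{d_2d_3}.$$
Let $\omega'\to0$, then $\alpha'\to\infty$, and then $V(z)\to r$. We obtain
$$\frac{2G}{\sigma^2}\le\frac1{r(1+\alpha\ell)}+\frac{\alpha q}{(1+\alpha\ell)(1-\alpha\omega)}.\tag{14}$$

At $\alpha=0$ the right side is $1/r$, which completes part 1. Its derivative there is $q-\ell/r$. If $R>r$, we can choose the second plan with $\ell/q>r$, and the derivative is then negative. So $G<\sigma^2/(2r)$. The equivalence in part 2 follows from part 1 and Theorem 1. ∎

### 7.5 Proof of Theorem 3

For $\eta>0$, choose each expert independently with probability proportional to $1/(w_s+\eta)$. Given type $c$, the expected price of resolution is
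$$\frac{\sum_sw_s/(w_s+\eta)}{\sum_sp_{s,c}/(w_s+\eta)}\le m\min_{s:\,p_{s,c}>0}\frac{w_s+\eta}{p_{s,c}}.$$
Letting $\eta\to0$ gives $R\le\sup V\le mv^*$.

Suppose that $r<r'<v_c$ for some type $c$. Along $\phi^*$, every attempt satisfies $w_s\le V\le r$ and $P_sV=V-w_s\le(1-w_s/r')V$. Hence
$$V(Z_k)\,\Pi_k,\qquad\text{where }\Pi_k=\prod_{j\le k}(1-w_{s_j}/r')^{-1},$$
is a nonnegative supermartingale with initial mean 1.

Call an attempt *paid* if its price is positive. Just before a paid attempt, $V$ is at least the smallest positive price. By optional stopping, the expectation of $\Pi$ just before the $(i+1)$st paid attempt, on the event that this attempt occurs, is bounded uniformly in $i$.

Now condition on type $c$, which has positive probability. Since $v_c>0$, only paid attempts can resolve the task. So after each failed paid attempt there is another paid attempt. Each one multiplies the expectation just considered by at least
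$$\min_{s:\,0<w_s\le r}\frac{1-w_s/v_c}{1-w_s/r'}>1,$$
because $p_{s,c}\le w_s/v_c$. This contradicts boundedness. Thus $r\ge v^*$.

If $c^*$ is hardest for every expert, always using the expert that attains $v_{c^*}$ shows that $V\le v_{c^*}$ everywhere. Hence $r=R=v_{c^*}$, and Theorem 2 applies. ∎

### 7.6 Proof of Proposition 1

There are two mixed types: the prior $z'$, and the point mass $z''$ on the second type. Optimizing the probability of trying the second expert first gives
$$\Lambda(\mu)=\min\Big\{2a\mu_1,\ \frac{a(2\mu_1+\mu_2)}{1+a}\Big\}.$$
This is differentiable at $(1,1)$ unless $a=1/2$. The second type is hardest, so Theorem 3 gives the limit $\sigma^2/(2V(z''))$. Also $V(z')=1$.

If $a<1/2$, then $w=(2a,0)$ and $V(z'')=2$. All efficient attempts with positive price are made at $z''$. Thus $\sigma^2/2=2$ and the limit is 1.

If $a>1/2$, then $w=(2a,a)/(1+a)$ and $V(z'')=2/(1+a)$. A balanced plan tries the second expert first with probability $(1+a)/(3a)$. It therefore makes $(2-a)/(3a)$ attempts at $z''$ on average. Hence
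$$\frac{\sigma^2}2=1+w_1\,\frac{2-a}{3a}\,\big(V(z'')-1\big)=\frac{7+5a^2}{3(1+a)^2}.$$
Dividing by $V(z'')$ gives the result. ∎

### 7.7 Proof of Proposition 2

Give the generalist price $2\gamma$ and each specialist price $\gamma$. Consider a task that is hard with probability $y$, with $j$ equally likely hard types remaining.

Even if we were told whether it is hard, resolving it would cost $2\gamma$ in the easy case and $\gamma(j+1)/2$ in the hard case. Trying untried specialists first attains both costs. Thus
$$V=\gamma\Big(2(1-y)+y\,\frac{j+1}2\Big).$$
An untried specialist is an efficient match. Any other expert $s$ has waste $yw_s$. Choose $\gamma$ so that $\langle\pi,V\rangle=1$.

Let $\mu$ be the load of a plan that treats uncertain tasks efficiently and gives each known easy task to one uniformly chosen expert until it is resolved. Changing the distribution of that expert yields every load near $\mu$ in the hyperplane $w\cdot x=1$. All plans have $w\cdot x\ge1$. Therefore $\Lambda(\mu')=w\cdot\mu'$ near $\mu$. So (D) holds on an open set, with the stated prices.

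Along efficient paths, $y\le2^n\cdot2^{-n}/n=1/n$. Hence $r\le3\gamma$.

Apply (14) with the following second plan. It resolves known easy tasks efficiently. It sends each uncertain task to the generalist, stops after a failure, and then finishes efficiently. If $q$ is the probability of stopping unresolved, then
$$\omega=2\gamma q,\qquad\ell=\gamma q\,\frac{n+1}2-\omega=\gamma q\,\frac{n-3}2.$$
Take $\alpha=1/(2\omega)$, so that $\alpha\ell=(n-3)/8$. Then
$$\frac{2G}{\sigma^2}\le\frac8{r(n-3)}+\frac4{\gamma(n-3)}\le\frac{20}{r(n-3)}.$$
Theorem 1 and part 3 of Theorem 2 complete the proof. ∎

## References

[1] B. Ata and S. Kumar. Heavy traffic analysis of open processing networks with complete resource pooling: asymptotic optimality of discrete review policies. *Ann. Appl. Probab.* 15, 2005.

[2] R. Atar, E. Castiel and M. I. Reiman. Parallel server systems under an extended heavy traffic condition: a lower bound. arXiv:2201.07855.

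[3] R. Atar, E. Castiel and M. I. Reiman. Asymptotic optimality of switched control policies in a simple parallel server system under an extended heavy traffic condition. arXiv:2207.08010.

[4] S. L. Bell and R. J. Williams. Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: asymptotic optimality of a threshold policy. *Ann. Appl. Probab.* 11, 2001.

[5] K. Bimpikis and M. G. Markakis. Learning and hierarchies in service systems. *Management Science* 65, 2019.

[6] A. Budhiraja and A. P. Ghosh. Controlled stochastic networks in heavy traffic: convergence of value functions. *Ann. Appl. Probab.* 22, 2012.

[7] A. Cobham. Priority assignment in waiting line problems. *Operations Research* 2, 1954.

[8] J. M. Harrison. Heavy traffic analysis of a system with parallel servers: asymptotic optimality of discrete-review policies. *Ann. Appl. Probab.* 8, 1998.

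[9] J. M. Harrison and M. J. López. Heavy traffic resource pooling in parallel-server systems. *Queueing Systems* 33, 1999.

[10] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, second edition, 2003.

[11] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[12] G. P. Klimov. Time-sharing service systems I. *Theory Probab. Appl.* 19, 1974.

[13] R. Levi, T. Magnanti and Y. Shaposhnik. Scheduling with testing. *Management Science* 65, 2019.

[14] L. Massoulié and K. Xu. On the capacity of information processing systems. arXiv:1603.00544.

[15] Z. Scully, I. Grosof and M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *Proc. ACM Meas. Anal. Comput. Syst.* 4, 2020.

[16] V. Shah, L. Gulikers, L. Massoulié and M. Vojnović. Adaptive matching for expert systems with uncertain task types. arXiv:1703.00674.

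[17] Z. Sun, N. T. Argon and S. Ziya. When to triage in service systems with hidden customer class identities? *Production and Operations Management* 31, 2022.

[18] P. Whittle. Multi-armed bandits and the Gittins index. *J. Roy. Statist. Soc. B* 42, 1980.

[19] R. Xie, Z. Scully, R. Righter and I. Grosof. Optimal scheduling in generalized switch in heavy traffic. arXiv:2609.17735.
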